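# A CUBE ROOT LAW OF THE ITERATED LOGARITHM FOR THE SEQUENCE-COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract:* A decision problem with finitely many actions and finitely many known, linearly independent distributions is played repeatedly. Nature selects the states in any manner, and neither states nor losses are revealed. We compare the total loss actually incurred with the loss, on the same observations, of the best Bayes rule in hindsight. If the Bayes envelope is not affine and its second differences are uniformly $O(h^2)$, the optimal almost sure order of the excess is $n^{1/3}(\log\log n)^{2/3}$. Revealing the past states does not improve this order. For classification problems that also satisfy a uniform continuity condition on the second derivatives of the envelope, we find the exact minimax constant. In Robbins' problem of deciding between $N(1,1)$ and $N(-1,1)$ it is $0.588\ldots$. In that problem, the Bayes response to the arithmetic mean of the estimated states cannot guarantee an excess $o(\sqrt n)$, while a mean with linearly increasing weights attains the optimal order.

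*Key words and phrases:* Almost uniform convergence, Bayes envelope, cube root asymptotics, label shift, law of the iterated logarithm, sequence-compound methods, stochastic approximation.

## 1. Introduction

Blackwell (1956b), using his theorem on vector payoffs (1956a), and Hannan (1957) constructed strategies whose average loss is asymptotically no larger than the Bayes risk $\beta(p_n)$ at the relative frequencies $p_n$ of nature's first $n$ moves. Fabian and Hannan (1997) carried Blackwell's strategy over to the situation of Robbins (1951), where these moves can only be estimated. They proved that the total loss exceeds $n\beta(p_n)$ by at most $o((n\log^{1+t}n)^{1/2})$, for every $t>0$ and almost uniformly in nature's strategies. Their result concerns the loss suffered, and not only its expectation.

Such bounds leave open how much of the loss is due to the statistician's ignorance. If $d_{p_n}$ is the Bayes rule against $p_n$, then

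$$\text{total loss}-n\beta(p_n)=(\text{total loss}-\text{total loss of }d_{p_n})+(\text{total loss of }d_{p_n}-n\beta(p_n)).$$

The second term is a sampling error, typically of order $\sqrt n$, and it conceals the first term $D_n^\circ$, which measures the quality of the method. We study $D_n^\circ$ and the larger excess $D_n^*$ over the Bayes rule that turns out best on the actual states and observations.

Throughout, the numbers of states and actions are finite, and the distributions are known and linearly independent. Suppose that the second differences of $\beta$ are uniformly $O(h^{1+\alpha})$, where $0<\alpha\le1$ (Assumption 2.3). Theorem 2.10 gives a nonrandomized method under which, almost uniformly, $D_n^*$ is eventually at most a constant times

$$n^{1/(2+\alpha)}(\log\log n)^{(1+\alpha)/(2+\alpha)}.$$

Theorem 3.4 shows that this order is optimal if the second differences have exact order $h^{1+\alpha}$ at some interior prior. For $\alpha=1$ that only requires $\beta$ not to be affine. The lower bound holds already for $D_n^\circ$, and even if past states are revealed. Thus estimating the past costs nothing in order. Acting sequentially costs a power of $n$, since for $\alpha=1$ a statistician who sees all observations first can make $D_n^\circ=O(n^{1/4}\log n)$.

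For classification problems with a sufficiently smooth envelope (Assumption 3.6), Theorem 3.8 determines the minimax value of $\limsup D_n^*/(n^{1/3}(\log\log n)^{2/3})$ in terms of the second derivatives of $\beta$. The value is the same as for independent states drawn from a least favorable prior that is disclosed to the statistician. The upper bounds do not cover envelopes with corners, such as those of games with finitely many methods. Remark 3.5 shows that they cannot.

The earlier rates known to us for losses along arbitrary unobserved sequences are of order $\sqrt n$ or larger. Besides the papers above, see Samuel (1964) for convergence of losses, and Jílovec (1970) and Weissman et al. (2007) for rates. Wu et al. (2021) treat a closely related model, called online label shift, and obtain bounds of order $\sqrt n$ for sums of conditional risks. For expected loss it is well known that smoothness of $\beta$ helps (Hannan (1957), Samuel (1963), Hannan and Van Ryzin (1965), Huang et al. (2017)). For independent, identically distributed data with observed states, the exponent $1/(2+\alpha)$ is familiar from the margin theory of Mammen and Tsybakov (1999) and Massart and Nédélec (2006), whose localization technique we use. Koolen, Grünwald and van Erven (2016) have a sequential version, with observed losses and a best rule that does not change with time. Cube root limits are studied by Kim and Pollard (1990), and Dümbgen, Wellner and Wolff (2016) prove an iterated logarithm law of this type for Grenander's estimator.

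Our method makes an arbitrary sequence of states behave as though it were drawn from priors announced by the statistician. The priors are found by the defensive forecasting of Vovk, Takemura and Shafer (2005), a relative of Blackwell's separation condition (see Foster and Hart (2021)). The weights are of the kind used by Cesa-Bianchi, Mansour and Stoltz (2007) and Koolen and van Erven (2015).

Section 2 contains the upper bounds, Section 3 the lower bounds and the exact constant, and Section 4 examples.

**Notation.** $P$ is the set of probability vectors in $R^I$, $P^\circ$ the set of those with positive components, $e_i$ the $i$th unit vector, and $|x|=\sum|x_i|$. The indicator of $A$ is $\chi_A$. If $Z_n$ is a sum over $t\le n$, then $Z_{m,n}=Z_n-Z_m$. Positive constants $c$ and $C$ may change from line to line and never depend on nature's strategy. We put

$$\ell_n=\log\log(n\vee16),\qquad h_n=(\ell_n/n)^{1/(2+\alpha)},\qquad b_n=nh_n^{1+\alpha}=\ell_n/h_n=(nh_n^\alpha\ell_n)^{1/2}.$$

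## 2. The Speed of Convergence to the Best Rule

**Definition 2.1.** The component problem has states $1,\dots,I$, finitely many numbered actions $a$, and a loss $L(i,a)\in[0,1]$. In state $i$ the observation has distribution $\mu_i$. Set $\mu=\sum\mu_i$, and choose densities $\varphi_i=d\mu_i/d\mu$ so that the vector $\varphi$ has values in $P$.

A *rule* $d$ is a measurable map from observations to actions. Its risk vector $r(d)$ has components $r_i(d)=\int L(i,d)\,d\mu_i$. For $x\in R^I$, let $d_x(y)$ be the least $a$ minimizing $\sum_ix_i\varphi_i(y)L(i,a)$, and set

$$\beta(x)=x\cdot r(d_x),\qquad \Delta_x(d)=x\cdot r(d)-\beta(x).$$

Then $\beta$ is concave with supergradient $r(d_x)$, and $\Delta_x(d)$ is nonnegative, convex and 1-Lipschitz in $x$. Finally, set

$$\rho_i(d,d')=\int|L(i,d)-L(i,d')|\,d\mu_i,\qquad v_i(d,d')=\int(L(i,d)-L(i,d'))^2d\mu_i,$$

and $\rho=\max_i\rho_i$. Note that $|r_i(d)-r_i(d')|$ and $v_i(d,d')$ are at most $\rho(d,d')$, and that $|v_i(g,d)-v_i(g,d')|\le2\rho(d,d')$.

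**Definition 2.2.** In play $t$, nature $\mathfrak N$ selects a state $i_t$ and the statistician $\mathfrak S$ selects a rule $g_t$. Then $\mathfrak S$ observes $Y_t$ and takes the action $g_t(Y_t)$. A *method* specifies $g_t$ as a jointly measurable function of $Y_1,\dots,Y_{t-1}$ and an auxiliary random element $\Xi$. An *informed method* may also use $i_1,\dots,i_{t-1}$.

Of an $\mathfrak N$-strategy we require only that, for some nondecreasing σ-algebras $\mathbf F_t$, both $i_t$ and $g_t$ are $\mathbf F_{t-1}$ measurable, $Y_t$ is $\mathbf F_t$ measurable, and $Y_t$ has distribution $\mu_{i_t}$ given $\mathbf F_{t-1}$. Thus $\mathfrak N$ may use the whole past and the current rule.

Let $p_n$ be the mean of $e_{i_1},\dots,e_{i_n}$, and set $X_t(d)=L(i_t,d(Y_t))$ and

$$D_n(d)=\sum_{t\le n}(X_t(g_t)-X_t(d)),\qquad D_n^\circ=D_n(d_{p_n}),\qquad G_n(d)=\sum_{t\le n}(X_t(d)-r_{i_t}(d)).$$

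A statement depending on $n$ holds *eventually a.u.* (almost uniformly) if the outer probability that it fails for some $n\ge N$ tends to 0 as $N\to\infty$, uniformly in $\mathfrak N$-strategies. We write $\limsup Z_n\le c$ a.u. if, for every $\varepsilon>0$, $Z_n\le c+\varepsilon$ eventually a.u.

**Assumption 2.3.** The $\mu_i$ are linearly independent. $P^*$ is a compact convex set containing $P$, $0<\alpha\le1$, and

$$2\beta(x)-\beta(x+he_i)-\beta(x-he_i)\le Bh^{1+\alpha}\quad\text{for all }x\in P^*,\ h>0\text{ and }i.\tag{1}$$

$\mathcal D$ is a class of rules containing $d_x$ for every $x\in P^*$. Each of its members is a pointwise limit of a sequence from one countable class $\mathcal D'$, for which the sets $\{d=a\}$ form a Vapnik–Chervonenkis class. We set $D_n^*=\sup\{D_n(d);\,d\in\mathcal D\}$.

This assumption is in force in Sections 2 and 3.

**Remark 2.4.** The main case is $P^*=P$, with $\mathcal D$ the class of Bayes rules. The class $\{d_x;\,x\in P^*\}$ always qualifies. Indeed, let $\mathcal D'$ consist of the least minimizers of $\sum_ix_i\varphi_iL(i,a)+a/k$, with $x$ rational and $k$ a positive integer. Its sets are intersections of boundedly many halfspaces in $\varphi$, and rational vectors within $k^{-2}$ of $x$ give rules converging to $d_x$.

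The states are estimated as in Van Ryzin (1966). The function $U=(\int\varphi\varphi'd\mu)^{-1}\varphi$ is bounded, its components add to 1, and $\int U\,d\mu_i=e_i$. We write $U_t=U(Y_t)$.

We need two facts on empirical processes. First, for every probability $\nu$ and $0<\varepsilon\le1$, the functions $L(i,d)$, $d\in\mathcal D\cup\mathcal D'$, can be covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon$ in $L_2(\nu)$ (van der Vaart and Wellner (1996), Theorem 2.6.4).

Second, fix $i$, a measurable set $A$, and numbers $s>0$, $u\ge1$ and $m<N$. Consider all functions $f=(L(i,d)-L(i,d'))\chi_A$ with $d,d'\in\mathcal D$ and $\int|f|\,d\mu_i\le s$. With probability at least $1-Ce^{-u}$ given $\mathbf F_m$, for all these $f$ and all $n\le N$,

$$\Big|\sum_{m<t\le n,\ i_t=i}\Big(f(Y_t)-\int f\,d\mu_i\Big)\Big|\le C(\sqrt{Nsu'}+u'),\qquad u'=u+\log\Big(1+\frac{\mu_i(A)}s\Big).\tag{2}$$

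To see this, note that the successive observations made in state $i$ after time $m$, continued independently if necessary, are independent with distribution $\mu_i$. After doubling $s$ we may replace $\mathcal D$ by $\mathcal D'$. The covering bound holds relative to the envelope $\chi_A$, as is seen by conditioning $\nu$ on $A$. So Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) bounds the expected supremum $E\|S_N\|$ of a centered sum of $N$ terms by the right side of (2) with $u=1$. By Bousquet (2002), $\|S_N\|\le2E\|S_N\|+C(\sqrt{Nsu}+u)$ with probability at least $1-e^{-u}$. Finally, $\mathrm P\{\max_{n\le N}\|S_n\|>30z\}\le9\mathrm P\{\|S_N\|>z\}$ by Montgomery-Smith (1993).

**Lemma 2.5.** *For $x\in P^*$, $z\in R^I$, $h>0$ and all rules $d,d'$,*

$$h\rho(d,d')\le\Delta_x(d)+\Delta_x(d')+Bh^{1+\alpha},\tag{3}$$

$$\rho(d,d_x)\le(1+B)\Delta_x(d)^{\alpha/(1+\alpha)},\tag{4}$$

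$$\rho(d_z,d_x)\le C|z-x|^\alpha,\qquad\Delta_x(d_z)+\Delta_z(d_x)\le C|z-x|^{1+\alpha}.\tag{5}$$

**Proof.** Fix $i$. Let $d^-(y)$ be the one of $d(y),d'(y)$ with the smaller loss in state $i$, and $d^+(y)$ the other. Then

$$\beta(x+he_i)+\beta(x-he_i)\le(x+he_i)\cdot r(d^-)+(x-he_i)\cdot r(d^+)=x\cdot(r(d)+r(d'))-h\rho_i(d,d').$$

With (1) this gives (3). For (4), take $d'=d_x$ and let $h$ decrease to $\Delta_x(d)^{1/(1+\alpha)}$. Relation (5) follows from (4) and

$$\Delta_x(d_z)+\Delta_z(d_x)=(x-z)\cdot(r(d_z)-r(d_x))\le|z-x|\rho(d_z,d_x).$$

**Lemma 2.6.** *For every $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. If $N\ge C_\varepsilon$ and $x\in P^*$, there is a map $d\mapsto d^*$ of $\mathcal D$ into itself, with at most $C_\varepsilon$ values, such that for each $m<N$, with probability at least $1-C(\log N)^{-2}$ given $\mathbf F_m$,*

$$|G_{m,n}(d)-G_{m,n}(d^*)|+Nh_N\rho(d,d^*)\le\varepsilon(b_N+N\Delta_x(d))\quad\text{for all }d\in\mathcal D,\ m<n\le N.\tag{6}$$

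**Proof.** Write $h=h_N$ and $f_{i,d}=L(i,d)-L(i,d_x)$. Let $A_i(s)$ be the set of $y$ for which some action $a$ satisfies $L(i,a)\ne L(i,d_x(y))$ and

$$\sum_jx_j\varphi_j(y)\{L(j,a)-L(j,d_x(y))\}\le s\varphi_i(y)|L(i,a)-L(i,d_x(y))|.$$

The left side is nonnegative, and for $a=d(y)$ its $\mu$-integral is $\Delta_x(d)$. We claim that

$$\mu_i(A_i(s))\le Cs^\alpha,\qquad\int_{A_i(s)^c}|f_{i,d}|\,d\mu_i\le\Delta_x(d)/s\quad\text{for every }d.\tag{7}$$

The second inequality is immediate. For the first, let $d$ take such an action $a$ on $A_i(s)$ and agree with $d_x$ elsewhere. Then $\Delta_x(d)\le s\rho_i(d,d_x)$, so (3), with $2s$ for $h$, gives $\rho_i(d,d_x)\le4Bs^\alpha$. The nonzero differences of losses are bounded away from 0, and (7) follows.

Let $K\ge1$, $\theta\ge1/\log N$ and $u\ge2\ell_N$. Consider the pairs $d,d'$ with $\Delta_x(d)\vee\Delta_x(d')\le Kh^{1+\alpha}$ and $\rho(d,d')\le\theta h^\alpha$. For each $i$, put $A=A_i(h\log N)$. Apply (2) to $(f_{i,d}-f_{i,d'})\chi_A$ with $s=\theta h^\alpha$; here $u'\le Cu$ by (7). Apply it also to $f_{i,d}\chi_{A^c}$ with $s=Kh^\alpha/\log N$; here $u'\le u+C\log N$. With probability at least $1-Ce^{-u}$ we obtain, for all these pairs and all $n\le N$,

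$$|G_{m,n}(d)-G_{m,n}(d')|\le Cb_N\Big\{\sqrt{\frac{\theta u}{\ell_N}}+\sqrt{\frac{K(1+u/\log N)}{\ell_N}}\Big\}+C(u+\log N).\tag{8}$$

If $\Delta_x(d)>K_0h^{1+\alpha}$, set $d^*=d_x$. For $K=2^jK_0$, $j\ge1$, consider the rules with $K/2<\Delta_x(d)h^{-1-\alpha}\le K$. By (4) we may use (8) with $\theta=(1+B)K^{1/2}$ and $u=2\ell_NK^{1/2}$. The left side of (6) is then at most $CK^{3/4}b_N$, and the right side is at least $\varepsilon Kb_N/2$. Fix $K_0\ge1$ so large that (6) follows. The exceptional probabilities add to at most $C(\log N)^{-2}$.

For the remaining rules, fix a small $\theta$ and use (7) with $s=4K_0h/\theta$. The integral of $|f_{i,d}|$ outside $A_i(s)$ is at most $\theta h^\alpha/4$, and $\mu_i(A_i(s))\le C(K_0/\theta)^\alpha h^\alpha$. Apply the covering bound to each $\mu_i$ conditioned on $A_i(s)$, ignoring null sets $A_i(s)$. This partitions the remaining rules into cells of $\rho$-diameter at most $\theta h^\alpha$, whose number is bounded in terms of $K_0$ and $\theta$. Let $d^*$ be a fixed member of the cell of $d$. By (8) with $K=K_0$ and $u=2\ell_N$, the left side of (6) is at most $(C\sqrt\theta+o(1))b_N$. This is at most $\varepsilon b_N$ for small $\theta$ and large $N$.

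**Lemma 2.7.** *Let $g_t=d_{x_t}$, where $x_t\in P^*$ is $\mathbf F_{t-1}$ measurable. Set*

$$R_n(d)=\sum_{t\le n}(r_{i_t}(g_t)-r_{i_t}(d)),\qquad V_n(d)=\sum_{t\le n}v_{i_t}(g_t,d),\qquad T_n(d)=\sum_{t\le n}\Delta_{x_t}(d),$$

*and $M_n(d)=D_n(d)-R_n(d)$. For all positive $\varepsilon$ and $\kappa$, eventually a.u.,*

$$M_n(d)\le\tfrac12\kappa h_nV_n(d)+\varepsilon T_n(d)+(\kappa^{-1}+\varepsilon)b_n\quad\text{for all }d\in\mathcal D.\tag{9}$$

**Proof.** Let $0<\delta\le1$. By (3) with $h=h_N/\delta$,

$$h_NV_{m,n}(d)\le\delta T_{m,n}(d)+B\delta^{-\alpha}b_N\quad\text{for }m<n\le N.\tag{10}$$

Put $\lambda=\kappa h_N$. For fixed $d$, $M_n(d)$ is a martingale whose increments are bounded by 2 and have conditional variances at most $v_{i_t}(g_t,d)$. Hence $\exp\{\lambda M_{m,n}(d)-\frac12\lambda^2e^{2\lambda}V_{m,n}(d)\}$ is a supermartingale. It stays below $(\log N)^{1+\kappa\delta/2}$ except with probability $(\log N)^{-1-\kappa\delta/2}$.

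Apply this to the finitely many rules $d^*$ of Lemma 2.6, taken with a sufficiently small $\varepsilon$. Note that $M_{m,n}(d)-M_{m,n}(d^*)=G_{m,n}(d^*)-G_{m,n}(d)$ and $V_{m,n}(d^*)\le V_{m,n}(d)+2N\rho(d,d^*)$. For large $N$ we obtain

$$M_{m,n}(d)\le\tfrac12(1+\delta)\kappa h_NV_{m,n}(d)+(\kappa^{-1}+\delta)b_N+\delta N\Delta_x(d)\tag{11}$$

for all $d\in\mathcal D$ and $m<n\le N$, except with probability $C(\log N)^{-1-c}$. Here $c$ and $C$ depend on $\delta$ and $\kappa$. The point $x$ may be $\mathbf F_m$ measurable, because rounding it to a finite $1/N$-net of $P^*$ changes $N\Delta_x(d)$ by at most 1.

First use (11) with $\kappa=1$, $m=2^k$, $n=N=2m$, and $x$ the mean of the $x_t$ with $m/2<t\le m$. By convexity, $N\Delta_x(d)\le4T_{m/2,m}(d)$. The exceptional probabilities are summable in $k$. Add the inequalities over $k\ge k_0$, use (10), and bound the initial segment by $2^{k_0+1}$. It follows that, eventually a.u. as $m$ runs through the powers of 2,

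$$M_m(d)\le5\delta T_m(d)+C_\delta b_m\quad\text{for all }d\in\mathcal D.\tag{12}$$

Next choose $\tau\le1/4$ such that $C_\delta b_m\le\delta b_N$ whenever $m\le\tau N$. Let $N=N_k=\lceil(1+\delta)^k\rceil$, let $m$ be the power of 2 in $(\tau N/2,\tau N]$, and let $x$ be the mean of $x_1,\dots,x_m$. Use (11) with $\delta\tau/2$ in place of $\delta$, so that its last term is at most $\delta T_m(d)$. The exceptional probabilities are again summable in $k$. For large $k$ and $N_{k-1}<n\le N_k$, we have $m<n$, $h_N\le h_n$ and $b_N\le(1+\delta)b_n$. Adding (12) gives, eventually a.u.,

$$M_n(d)\le\tfrac12(1+\delta)\kappa h_nV_n(d)+6\delta T_n(d)+(1+\delta)(\kappa^{-1}+2\delta)b_n.$$

Since $h_nV_n(d)\le T_n(d)+Bb_n$ by (10), a small $\delta$ gives (9).

**Definition 2.8.** By listing $2^{-k}$-nets of $\mathcal D$ one after another, choose $d^1,d^2,\dots$ in $\mathcal D$ so that, for all $n\ge2$, every $d\in\mathcal D$ is within $\rho$-distance $1/n$ of some $d^j$ with $j\le n^C$. Set

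$$F_{2j-1}(x)=r(d_x)-r(d^j),\qquad F_{2j}(x)=v(d_x,d^j).$$

These functions are continuous on $P^*$ by (5), and their components are bounded by $\rho(d_x,d^j)\le1$. For positive integers $k$ and $s$, put $\eta_s=2^{-s}/(1+\sup|U|)$ and

$$W_{k,s,n}=\frac{2^{-s}}{k(k+1)}\prod_{t\le n}\{1+\eta_s(U_t-x_t)\cdot F_k(x_t)\},\qquad\Phi_n(x)=\sum_{k,s}\eta_sW_{k,s,n-1}F_k(x).$$

The *forecasting method* uses $g_n=d_{x_n}$, where $x_n$ is the lexicographically least point of $P$ such that

$$(p-x_n)\cdot\Phi_n(x_n)\le0\quad\text{for all }p\in P.\tag{13}$$

The series converges uniformly, so $\Phi_n$ is continuous. The solutions of (13) are the fixed points of the map that sends $x$ to the Euclidean projection of $x+\Phi_n(x)$ on $P$. By Brouwer's theorem they form a nonempty compact set. The method does not use $\alpha$ or $B$.

**Lemma 2.9.** *Under the forecasting method, for every $\varepsilon>0$, eventually a.u., for all $d\in\mathcal D$,*

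$$R_n(d)\le-T_n(d)+\varepsilon(T_n(d)+b_n),\qquad V_n(d)\le\sum_{t\le n}x_t\cdot v(g_t,d)+\varepsilon(T_n(d)+b_n).\tag{14}$$

**Proof.** Given $\mathbf F_{n-1}$, the expected increment of $\sum_{k,s}W_{k,s,n}$ is $(e_{i_n}-x_n)\cdot\Phi_n(x_n)\le0$. So this sum is a nonnegative supermartingale starting at 1. Define $W'_{k,s,n}$ in the same way, with $e_{i_t}-U_t$ in place of $U_t-x_t$. The sum of the $W'_{k,s,n}$ is a martingale. Hence both sums are at most $n$, eventually a.u.

Take logarithms of single terms, use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and add the two resulting inequalities. For $j\le n^C$, $k\in\{2j-1,2j\}$ and $2^s\le n$, this gives

$$\sum_{t\le n}(e_{i_t}-x_t)\cdot F_k(x_t)\le C2^{-s}\sum_{t\le n}\rho(g_t,d^j)^2+C2^s\log n.\tag{15}$$

By (4), $\rho(d_x,d)^2\le Ch^{\alpha-1}(\Delta_x(d)+h^{1+\alpha})$ for every $h>0$, as is seen by considering separately $\Delta_x(d)\le h^{1+\alpha}$ and the opposite case. Take $h=h_n$, and take $2^{-s}$ within a factor 2 of $h_n^{1-\alpha/2}$. The right side of (15) is then at most $Ch_n^{\alpha/2}(\log n)(T_n(d^j)+b_n)$.

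For odd $k$ the left side of (15) equals $R_n(d^j)+T_n(d^j)$. For even $k$ it equals $V_n(d^j)-\sum x_t\cdot v(g_t,d^j)$. Replacing $d^j$ by a rule within distance $1/n$ changes each of these sums by a bounded amount, and (14) follows.

**Theorem 2.10.** *Let Assumption 2.3 hold, and set*

$$\psi(\lambda)=\sup\{\tfrac12\lambda\,p\cdot v(d_p,d)-\Delta_p(d);\ p\in P,\ d\in\mathcal D\},\qquad\Gamma=\limsup_{\lambda\downarrow0}\lambda^{-1-\alpha}\psi(\lambda).$$

*Then $\Gamma\le2^{-1-\alpha}B$ and, under the forecasting method,*

$$\limsup_{n\to\infty}\frac{D_n^*}{b_n}\le\inf_{\kappa>0}(\kappa^{-1}+\Gamma\kappa^{1+\alpha})\quad a.u.\tag{16}$$

*For $\alpha=1$ the right side equals $\frac32(2\Gamma)^{1/3}$.*

**Proof.** The bound for $\Gamma$ is (3) with $h=\lambda/2$. Let $\varepsilon<1/3$. By (9) and (14), eventually a.u., for all $d\in\mathcal D$,

$$D_n(d)\le\sum_{t\le n}\{\tfrac12\kappa h_n\,x_t\cdot v(d_{x_t},d)-(1-3\varepsilon)\Delta_{x_t}(d)\}+(\kappa^{-1}+3\varepsilon)b_n.$$

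The sum is at most $n\psi(\kappa h_n/(1-3\varepsilon))$. Divide by $b_n=nh_n^{1+\alpha}$ and let $\varepsilon\to0$.

If only the order is wanted and $\alpha=1$, a simple recursion can replace the fixed point.

**Theorem 2.11.** *Let Assumption 2.3 hold with $\alpha=1$ and with $P^*$ containing the values of $U$. Let $x_1\in P$, $g_t=d_{x_t}$ and*

$$x_{t+1}=x_t+\gamma_t(U_t-x_t),\qquad\gamma_t=\frac\gamma{t+\gamma-1}.\tag{17}$$

*If $\gamma>1$, then $\limsup D_n^*/b_n\le C_\gamma$ a.u., for a finite $C_\gamma$.*

For $\gamma=2$, $x_{n+1}$ is the mean of $U_1,\dots,U_n$ with weights proportional to $1,\dots,n$. For $\gamma=1$ it is the arithmetic mean, and the assertion can fail (Subsection 4.3).

**Proof.** Take the inner product of (17) with $r(d)-r(g_t)$ to obtain

$$\Delta_{x_{t+1}}(d)-\Delta_{x_{t+1}}(g_t)=(1-\gamma_t)\Delta_{x_t}(d)-\gamma_tU_t\cdot(r(g_t)-r(d)).$$

Divide by $\gamma_t$ and add. For every $\gamma\ge1$,

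$$\sum_{t\le n}U_t\cdot(r(g_t)-r(d))=-\Big(1-\frac1\gamma\Big)T_{1,n}(d)-\frac{\Delta_{x_{n+1}}(d)}{\gamma_n}+\sum_{t\le n}\frac{\Delta_{x_{t+1}}(g_t)}{\gamma_t}.\tag{18}$$

The last sum is at most $C\log n$ by (5). The part of the proof of Lemma 2.9 that concerns $W'$ does not use (13). It shows that, eventually a.u., $R_n(d)$ exceeds the left side of (18) by at most $\varepsilon(T_n(d)+b_n)$. By (9) and (10), also $M_n(d)\le\varepsilon T_n(d)+C_\varepsilon b_n$ eventually a.u. Choose $2\varepsilon<1-1/\gamma$ and add.

## 3. Lower Bounds and the Exact Constant

**Remark 3.1.** In this section $i_t$ is drawn from a prior $\pi_t$, and the priors and states are generated without reference to $\Xi$ or the observations. By Fubini's theorem, an event of probability 1 then also has probability 1 under some fixed sequence of states.

Let $\mathbf G_t$ be generated by $\Xi$, the states and observations up to time $t$, and $\pi_1,\dots,\pi_{t+1}$. Under any informed method, $g_t$ is $\mathbf G_{t-1}$ measurable and $i_t$ has distribution $\pi_t$ given $\mathbf G_{t-1}$. Let $\mathbf H_t$ be generated by $\mathbf G_{t-1}$ and $Y_t$. The constants below do not depend on the method.

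**Lemma 3.2.** *For every informed method, rule $d$, $0<\lambda\le1$ and $u>0$, with probability at least $1-e^{-u}$ given $\mathbf G_m$,*

$$D_{m,n}(d)\ge-2\sum_{m<t\le n}\Delta_{\pi_t}(d)-Bn\lambda^{1+\alpha}-u/\lambda.$$

**Proof.** Given $\mathbf G_{t-1}$, the variable $\xi=X_t(g_t)-X_t(d)$ has mean $\Delta_{\pi_t}(g_t)-\Delta_{\pi_t}(d)$ and second moment at most $\rho(g_t,d)$. From $e^{-\lambda\xi}\le1-\lambda\xi+\lambda^2\xi^2$ and (3),

$$E(e^{-\lambda\xi}\mid\mathbf G_{t-1})\le1+2\lambda\Delta_{\pi_t}(d)+B\lambda^{2+\alpha}.$$

Apply Markov's inequality to the resulting exponential supermartingale.

**Lemma 3.3.** *Fix positive $S$, $H$ and $\varepsilon$. Suppose that $\pi_t=p$ for $m<t\le n$, and that the rules $d^\pm$ satisfy $\Delta_p(d^\pm)\le Hh_n^{1+\alpha}$. For an informed method and $\theta\in[0,1]$, set*

$$\xi_t=X_t(g_t)-\theta X_t(d^+)-(1-\theta)X_t(d^-),\qquad w_t=E(\xi_t^2\mid\mathbf H_t).$$

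*Suppose that $\sum_{m<t\le n}w_t\ge Snh_n^\alpha$ on an event $A$ determined by $\mathbf G_m$ and $Y_{m+1},\dots,Y_n$. If $n\ge n_0(S,H,\varepsilon)$, then on the set where $\mathrm P(A\mid\mathbf G_m)\ge1/3$,*

$$\mathrm P\Big\{\sum_{m<t\le n}\xi_t\ge(\sqrt{2S}-H-\varepsilon)b_n\ \Big|\ \mathbf G_m\Big\}\ge\frac1{\log n}.$$

**Proof.** Argue conditionally on $\mathbf G_m$, with sums and products over $m<t\le n$. Fix $0<\kappa<\sqrt{2/S}$, and put $h=h_n$, $\lambda=\kappa h$ and $s=Snh^\alpha$. We may assume $\lambda\le1/4$. Let $\chi_t$ be the indicator of $\sum_{m<j<t}w_j<s$. Then $\sum\chi_tw_t\le s+1$, and $\sum\chi_tw_t\ge s$ on $A$.

With $\bar\xi_t=E(\xi_t\mid\mathbf H_t)$ and $z_t=\lambda\chi_t(\xi_t-\bar\xi_t)$, define a probability $Q$ by $dQ/d\mathrm P=\prod(1+z_t)$. Each factor has mean 1 given $\mathbf H_t$. So under $Q$, as under $\mathrm P$, the $Y_t$ are independent with distribution $\sum p_i\mu_i$, and $Q(A)\ge1/3$.

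Under $Q$ and given $\mathbf H_t$, $\log(1+z_t)$ has mean at most $\frac12(1+C\lambda)\lambda^2\chi_tw_t$ and second moment at most $C\lambda^2\chi_tw_t$. Since $\lambda^2s=\kappa^2S\ell_n$, Chebyshev's inequality gives, with $Q$-probability tending to 1,

$$\log(dQ/d\mathrm P)\le(\kappa^2S/2+o(1))\ell_n.\tag{19}$$

Now set $\zeta_t=\xi_t-\lambda\chi_tw_t$. Then $E_Q(\zeta_t\mid\mathbf H_t)=\bar\xi_t-\lambda\chi_t\bar\xi_t^2\ge\bar\xi_t-\lambda|\bar\xi_t|$. Subtracting the posterior loss of $d_p$ from the posterior losses of the three rules writes $\bar\xi_t$ as a difference of two nonnegative variables. Their means given $\mathbf G_{t-1}$ are $\Delta_p(g_t)$ and at most $Hh^{1+\alpha}$. Therefore, using (4) for the second inequality,

$$E_Q(\zeta_t\mid\mathbf G_{t-1})\ge(1-\lambda)\Delta_p(g_t)-(1+\lambda)Hh^{1+\alpha},\qquad E_Q(\zeta_t^2\mid\mathbf G_{t-1})\le C_1(\rho(g_t,d_p)+h^\alpha).$$

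Put $\nu=h\ell_n^{-1/2}$. By (3), $C_1\nu\rho(g_t,d_p)\le\frac12\Delta_p(g_t)+C\nu^{1+\alpha}$, and so

$$E_Q(e^{-\nu\zeta_t}\mid\mathbf G_{t-1})\le1+\nu\{(1+\lambda)Hh^{1+\alpha}+C\nu h^\alpha\}.$$

Both $n\nu h^\alpha$ and $1/\nu$ equal $b_n\ell_n^{-1/2}$. By Markov's inequality, $\sum\zeta_t\ge-(H+o(1))b_n$ with $Q$-probability tending to 1.

Since $\lambda s=\kappa Sb_n$, the inequality $\sum\xi_t\ge(\kappa S-H-o(1))b_n$ holds together with (19) on an event of $Q$-probability at least $1/4$. The $\mathrm P$-probability of this event is at least $\frac14(\log n)^{-\kappa^2S/2-o(1)}$. Take $\kappa$ close to $\sqrt{2/S}$.

**Theorem 3.4.** *Let Assumption 2.3 hold. Suppose that, for some $p\in P^\circ$ and some $z$ with $\sum z_i=0$,*

$$\liminf_{h\downarrow0}h^{-1-\alpha}\{2\beta(p)-\beta(p+hz)-\beta(p-hz)\}>0.\tag{20}$$

*Then there is a $c>0$ such that, for every informed method, some fixed sequence of states gives $\limsup D_n^\circ/b_n\ge c$ almost surely. If $\alpha=1$, condition (20) holds whenever $\beta$ is not affine on $P$.*

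**Proof.** For the last assertion, take a segment in $P^\circ$ on which $\beta$ is not affine. By (5), the derivative along it is Lipschitz. So the second derivative exists and is negative at some point.

Fix a small $\delta>0$ and an integer $K\ge6$. At stage $k$ write $n=K^k$, $m=3K^{k-1}$, $s_k=\delta h_n$ and $d^\pm=d_{p\pm s_kz}$. Let $\sigma_k$ be independent fair signs, and set

$$\pi_t=\begin{cases}p,&m<t\le n,\\ p+2\sigma_ks_kz,&n<t\le2n,\\ p-2\sigma_ks_kz,&2n<t\le3n.\end{cases}$$

Start at a stage so late that these vectors are in $P$, and use $p$ before that. The mean of $\pi_1,\dots,\pi_{2n}$ is $p+\sigma_ks_kz$. The constants in (i)–(iii) do not depend on $\delta$ or $K$.

(i) *Plays $m<t\le n$.* By concavity, the second difference in (20) at $h=s_k$ is at most $s_kz\cdot(r(d^-)-r(d^+))$. Thus $\rho(d^+,d^-)\ge cs_k^\alpha$ for large $k$.

Choose $\theta\in(0,1)$ so that $L(i,a'')\ne\theta L(i,a)+(1-\theta)L(i,a')$ for all $a''$ whenever $L(i,a)\ne L(i,a')$. This excludes finitely many values. Then $|\xi_t|\ge c|X_t(d^+)-X_t(d^-)|$, whatever $g_t$ is. So $w_t$ is at least a fixed function of $Y_t$ with values in $[0,1]$ and mean at least $cs_k^\alpha$.

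By Chebyshev's inequality and (5), Lemma 3.3 applies with $S=c\delta^\alpha$ and $H=C\delta^{1+\alpha}$. The sum of the $\xi_t$ is an average of $D_{m,n}(d^+)$ and $D_{m,n}(d^-)$, and $\sigma_k$ is independent of the first $n$ plays. Hence, with probability at least $1/(2\log n)$ given $\mathbf G_m$,

$$D_{m,n}(d^{\sigma_k})\ge(c\delta^{\alpha/2}-C\delta^{1+\alpha})b_n.$$

(ii) *Plays $n<t\le2n$.* Use (5) and Lemma 3.2 with $\lambda=n^{-1/(2+\alpha)}$ and $u=1$. With probability at least $1/2$ given $\mathbf G_n$, we have $D_{n,2n}(d^{\sigma_k})\ge-(C\delta^{1+\alpha}+o(1))b_n$.

(iii) *Plays $t\le m$.* By (5), $\sum_{t\le m}\Delta_{\pi_t}(d^\pm)\le Cb_m$. Use Lemma 3.2 with $\lambda=h_m$ and $u=2\ell_m$. The exceptional probabilities are summable in $k$, so almost surely $D_m(d^\pm)\ge-Cb_m$ for all large $k$.

The series $\sum_k1/\log K^k$ diverges. By Lévy's conditional Borel–Cantelli lemma, the events in (i) and (ii) almost surely occur together for infinitely many $k$. Choose $\delta$ small and then $K$ large. It follows that $D_{2n}(d^{\sigma_k})\ge cb_n$ infinitely often, almost surely.

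(iv) *Passing to $d_{p_{2n}}$.* By the Azuma–Hoeffding inequality, almost surely $|p_{2n}-p-\sigma_ks_kz|\le n^{-1/2}\log n$ for large $k$. Apply (5), and then (2) with $A$ the whole space and $u=2\log n$. Almost surely, for large $k$,

$$|G_{2n}(d^{\sigma_k})-G_{2n}(d_{p_{2n}})|\le Cn^{(2-\alpha)/4}\log n.\tag{21}$$

This is $o(b_n)$, because $(2-\alpha)/4<1/(2+\alpha)$. Finally,

$$D_{2n}^\circ=D_{2n}(d^{\sigma_k})+G_{2n}(d^{\sigma_k})-G_{2n}(d_{p_{2n}})+2n\Delta_{p_{2n}}(d^{\sigma_k}),$$

and the last term is nonnegative. The theorem follows by Remark 3.1.

**Remark 3.5. Sets of problems, and corners.** Suppose that all $n$ observations are available before any action is taken, as in Hannan and Robbins (1955). Then $\mathfrak S$ can apply $d_{\hat p}$ to all of them, where $\hat p$ is the projection on $P$ of the mean of $U_1,\dots,U_n$. Eventually $|\hat p-p_n|\le n^{-1/2}\log n$. By (5) and the argument for (21), the total losses of $d_{\hat p}$ and $d_{p_n}$ differ almost surely by $O(n^{(2-\alpha)/4}\log n)$. So the lower bound for $D_n^\circ$ is a price of acting sequentially.

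If $\beta$ has a corner at a point of $P^\circ$, then (1), (3)–(5) and (20) hold with $\alpha=0$. Lemmas 3.2 and 3.3 and steps (i)–(iii) do not use $\alpha>0$. They show that every informed method then has $\limsup D_n^*/\sqrt{n\ell_n}>0$ almost surely for some sequence of states.

**Assumption 3.6.** Assumption 2.3 holds with $\alpha=1$, $P^*=P$ and $\mathcal D=\{d_p;\,p\in P\}$. The actions are the states, and $L(i,j)=L_i\chi_{\{j\ne i\}}$ with $0<L_i\le1$. The function $\beta$ is twice continuously differentiable on $(0,\infty)^I$. For $i\ne j$, the functions

$$\beta_{ij}(x)=x_ix_j\frac{\partial^2\beta(x)}{\partial x_i\partial x_j}$$

satisfy $\beta_{ij}(pe^u)-\beta_{ij}(p)\to0$ as $u\to0$, uniformly in $p\in P^\circ$. Here $pe^u$ has components $p_ie^{u_i}$.

For $p\in P^\circ$ and $u\in R^I$, set

$$S(p,u)=\sum_{i<j}\beta_{ij}(p)(L_i+L_j)|u_i-u_j|,\qquad H(p,u)=\frac12\sum_{i<j}\beta_{ij}(p)(u_i-u_j)^2,$$

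and, with $0/0=0$,

$$\Lambda=\frac34\sup_{p,u}\Big(\frac{S(p,u)^2}{H(p,u)}\Big)^{1/3}.\tag{22}$$

**Lemma 3.7.** *Under Assumption 3.6, for fixed $u$ and $q=pe^{\lambda u}$, uniformly in $p\in P^\circ$ as $\lambda\downarrow0$,*

$$p\cdot v(d_p,d_q)=\lambda S(p,u)+o(\lambda),\qquad\Delta_p(d_q)=\lambda^2H(p,u)+o(\lambda^2).\tag{23}$$

*Moreover, $\frac32(2\Gamma)^{1/3}\le\Lambda$.*

**Proof.** The rule $d_x$ maximizes $L_jx_j\varphi_j$ over $j$. For positive $x$, (4) and homogeneity show that ties for the maximum have $\mu$-measure 0. Also

$$\partial\beta/\partial x_i=r_i(d_x)=L_i(1-\mu_i\{d_x=i\}).$$

Hence the $\beta_{ij}$ are nonnegative, and they are bounded on $P^\circ$ by (5).

Fix $i$. On $\{d_p=i\}$ consider the measure $\nu=L_ip_i\mu_i$ and the variables $Z_j=\log(L_ip_i\varphi_i/(L_jp_j\varphi_j))\in[0,\infty]$. If $t_i=0$ and all $t_j\ge0$, then uniformly in $p$,

$$\nu\{Z_j<t_j\text{ for some }j\ne i\}=p_i\{r_i(d_{pe^t})-r_i(d_p)\}=\sum_{j\ne i}t_j\int_0^1\beta_{ij}(pe^{st})\,ds=\sum_{j\ne i}t_j\beta_{ij}(p)+o(|t|).$$

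Take one, and then two, of the $t_j$ different from zero. For fixed $K$, $0\le t\le K$ and distinct $i,j,k$, we obtain

$$\nu\{Z_j<\lambda t\}=\lambda t\beta_{ij}(p)+o(\lambda),\qquad\nu\{Z_j<K\lambda,\ Z_k<K\lambda\}=o(\lambda).\tag{24}$$

On $\{d_p=i\}$, the rule $d_q$ maximizes $\lambda u_j-Z_j$. Where it equals $j\ne i$, the $\nu$-integrands of $p\cdot v(d_p,d_q)$ and $\Delta_p(d_q)$ are $L_i+L_je^{-Z_j}$ and $1-e^{-Z_j}$. For fixed $u$ the latter is $O(\lambda)$. By (24), the set $\{d_q=j\}$ then differs from $\{Z_j<\lambda(u_j-u_i)\}$ by a set of measure $o(\lambda)$. Integrating by means of (24) and adding over $i$ gives (23).

To bound $\Gamma$ we must allow all $u$. The integrand of $\frac12\lambda p\cdot v(d_p,d_q)-\Delta_p(d_q)$ is 0 where $d_q=i$. Where $d_q=j\ne i$, it is

$$f_j=\tfrac12\lambda(L_i+L_je^{-Z_j})-(1-e^{-Z_j}).$$

We have $-Z_j\le f_j\le\lambda$. For small $\lambda$, $f_j\le0$ if $Z_j\ge I\lambda$, and $f_j\le-I\lambda$ if $Z_j\ge(I+2)\lambda$.

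Discard the set on which two of the $Z_j$, $j\ne i$, are less than $(I+2)\lambda$. It has measure $o(\lambda)$. Almost everywhere on the rest, the integrand is at most

$$\sum_{j\ne i}f_j\,\chi_{\{Z_j<\lambda((u_j-u_i)\wedge I)\}}.\tag{25}$$

Indeed, if the $j$th indicator is 1, then it is the only such indicator and $d_q\ne i$. In that case $d_q$ is either $j$, or some $k$ with $f_k\le-I\lambda\le f_j$. If all indicators are 0, then $d_q$ is either $i$, or some $k$ with $Z_k\ge I\lambda$ and so $f_k\le0$.

On the discarded set the integrand exceeds (25) by at most $C\lambda$. Integrate by means of (24) and add over $i$. With $t_{ij}=|u_i-u_j|\wedge I$, uniformly in $p$ and $u$,

$$\tfrac12\lambda p\cdot v(d_p,d_q)-\Delta_p(d_q)\le\frac{\lambda^2}2\sum_{i<j}\beta_{ij}(p)\{(L_i+L_j)t_{ij}-t_{ij}^2\}+o(\lambda^2).$$

Order the components of $u$, and shorten to 1 every gap between neighbors that exceeds 1. For the resulting vector $u'$, either $|u_i'-u_j'|=t_{ij}$ or $1\le|u_i'-u_j'|\le t_{ij}$. The expression in braces decreases on $[1,\infty)$. So the right side is at most $\lambda^2\{S(p,u')/2-H(p,u')\}+o(\lambda^2)$.

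By (5), the supremum defining $\psi$ may be restricted to pairs of priors in $P^\circ$. Since $S/2-H\le S^2/(16H)$, we conclude that $\Gamma\le\sup S^2/(16H)$. This is the last assertion.

**Theorem 3.8.** *Let Assumption 3.6 hold. Under the forecasting method,*

$$\limsup_{n\to\infty}\frac{D_n^*}{n^{1/3}(\log\log n)^{2/3}}\le\Lambda\quad a.u.$$

*For every method and every $\varepsilon>0$, there is a fixed sequence of states under which this upper limit is almost surely at least $\Lambda-\varepsilon$. If the supremum in (22) is attained, $\varepsilon$ may be taken to be 0.*

**Proof.** The first assertion follows from Theorem 2.10 and Lemma 3.7.

Fix $p\in P^\circ$ and $u$ with $H=H(p,u)>0$, write $S=S(p,u)$, and let $\pi_t=p$ for all $t$. For an integer $K\ge3$, put $n=K^k$, $m=K^{k-1}$ and $d^\pm=d_{pe^{\pm h_nu}}$. By (23), $\Delta_p(d^\pm)=(H+o(1))h_n^2$. Applying (23) at the normalization of $pe^{-h_nu}$, with $\lambda=2h_n$, gives $p\cdot v(d^+,d^-)=(2S+o(1))h_n$.

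Let $w_t^\pm=E((X_t(g_t)-X_t(d^\pm))^2\mid\mathbf H_t)$. The method is not informed, so these are functions of $\Xi$ and the observations. Each $L(i,\cdot)$ takes only two values, and therefore

$$w_t^++w_t^-\ge E((X_t(d^+)-X_t(d^-))^2\mid Y_t).$$

The variables on the right are independent, lie in $[0,1]$, and have mean $p\cdot v(d^+,d^-)$. Put $S'=(1-2/K)S$. By Chebyshev's inequality, their sum over $m<t\le n$ is at least $2S'nh_n$ with probability tending to 1. So for large $k$ and at least one sign, which may depend on $\mathbf G_m$, the event $\sum w_t^\pm\ge S'nh_n$ has conditional probability at least $1/3$.

Use Lemma 3.3 with $\theta=1$ or $\theta=0$, and then the conditional Borel–Cantelli lemma. Almost surely,

$$\limsup_{k\to\infty}\max_\pm D_{m,n}(d^\pm)/b_n\ge\sqrt{2S'}-H.$$

As in step (iii) of Theorem 3.4, eventually $D_m(d^\pm)\ge-Cb_m\ge-CK^{-1/3}b_n$. Letting $K\to\infty$ gives $\limsup D_n^*/b_n\ge\sqrt{2S}-H$ almost surely.

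Now replace $u$ by $tu$. The maximum of $\sqrt{2St}-Ht^2$ over $t>0$ is $\frac34(S^2/H)^{1/3}$. Choose $p$ and $u$ to approach or attain the supremum in (22), and use Remark 3.1.

**Remark 3.9.** The lower bound was obtained from independent states with a fixed prior, on which the method was free to depend. In this sense an arbitrary adaptive $\mathfrak N$-strategy is no worse than a known prior, even in the constant. We have not determined the constant for informed methods, for $D_n^\circ$, or for losses other than those of Assumption 3.6.

## 4. Examples

### 4.1. Normal classification

Let $\mu_i=N(\vartheta_i,\Sigma)$, with distinct means and nonsingular $\Sigma$, and let the loss be as in Assumption 3.6. These distributions are linearly independent. The envelope is not affine, since it vanishes at the vertices of $P$ and is positive in $P^\circ$. We verify (1) with $\alpha=1$ and $P^*=P$.

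Fix $i$, and set $\zeta_j=L_j\varphi_j/(L_i\varphi_i)$ and $\zeta=\max_{j\ne i}p_j\zeta_j$. The left side of (1) at $p$ equals

$$L_i\int(h-|\zeta-p_i|)_+d\mu_i\le h\,\mu_i\{|\zeta-p_i|<h\}.\tag{26}$$

Each $\log\zeta_j$ is normal with positive variance. So the density of $\zeta$ at $z>0$ is at most $C/z$, under any normal distribution with covariance $\Sigma$. If $p_i\ge1/2$, this shows that (26) is at most $Ch^2$.

Otherwise $p_k\ge1/(2I)$ for some $k\ne i$, and then $1\le2I\zeta/\zeta_k$. The measure $\zeta_k^{-1}d\mu_i$ is a multiple of a normal distribution with covariance $\Sigma$. Hence the density of $\zeta$ under $\mu_i$ is at most $2Iz\cdot C/z$, and again (26) is at most $Ch^2$. By Theorems 2.10 and 3.4, the optimal order is $n^{1/3}(\log\log n)^{2/3}$.

Suppose also that the means are affinely independent. Then $\mu_i\{d_x=i\}$ is a nonsingular normal distribution function evaluated at $(\log x_i-\log x_j)_{j\ne i}$. Such a function has bounded first and second derivatives. Thus Assumption 3.6 holds, and (22) is the exact constant.

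### 4.2. Robbins' problem

Let $\mu_1=N(1,1)$, $\mu_2=N(-1,1)$ and $L_1=L_2=1$. The Bayes rules are the threshold rules, and the threshold of $d_p$ is $y_p=\frac12\log(p_2/p_1)$. With $\phi$ the standard normal density,

$$\beta_{12}(p)=\tfrac12p_1\phi(y_p-1)=\tfrac12\sqrt{p_1p_2}\,\phi(1)e^{-y_p^2/2}.$$

This is largest at $p_1=1/2$, and $S^2/H=8\beta_{12}(p)$ when $u_1\ne u_2$. Therefore

$$\Lambda=\tfrac32(\phi(1)/4)^{1/3}=0.588\ldots$$

Whatever $\mathfrak N$ does, the forecasting method eventually makes at most $0.59\,n^{1/3}(\log\log n)^{2/3}$ more errors than the best threshold chosen with knowledge of all states and observations. No method guarantees this with 0.58 in place of 0.59.

Here (1) holds for all $x$ with $x_1+x_2=1$. Indeed, (26) remains valid with $\zeta=x_j\zeta_j$, where $j$ is the other state. If $|x_j|\ge1/2$, then $\zeta$ has a bounded density. If not, then $x_i\ge1/2$, and the bound $C/z$ applies. So Theorem 2.11 holds, and the mean with weights $1,\dots,n$ has the optimal order.

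### 4.3. The arithmetic mean

In Robbins' problem, use (17) with $\gamma=1$. Take a fixed sequence of states with the following property for infinitely many $n$: the first component of $p_t$ is in $[0.7,0.8]$ for $n/4\le t\le n/2$, and $p_n=(1/2,1/2)$. For these $n$, the rule $d=d_{p_n}$ has threshold 0. Set

$$\xi_t=X_t(g_t)-X_t(d)-U_t\cdot(r(g_t)-r(d)),\qquad Z=\sum_{t\le n}\xi_t.$$

By (18), $D_n^\circ\ge Z-n\Delta_{x_{n+1}}(d)$. By (5), the subtracted term has expectation at most $CnE|x_{n+1}-p_n|^2\le C$.

The $\xi_t$ are bounded martingale differences, so $EZ=0$ and $EZ^4\le Cn^2$. For $n/4<t\le n/2$, the first component of $x_t$ lies in $[0.6,0.9]$ with probability tending to 1. In that case the threshold of $g_t$ is below $-0.2$. As a function of $Y_t$ on $(-0.2,0.2)$, $\xi_t$ is then a unit jump at 0 plus a function with bounded Lipschitz constant. Its conditional variance is therefore at least $c$, and $EZ^2\ge cn$.

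Hölder's inequality now gives $EZ_+=\frac12E|Z|\ge c\sqrt n$. By the Paley–Zygmund inequality, $\mathrm P\{D_n^\circ\ge c\sqrt n\}\ge c$ for infinitely many $n$. Hence $\limsup D_n^\circ/\sqrt n>0$ with positive probability, and the condition $\gamma>1$ in Theorem 2.11 cannot be weakened to $\gamma\ge1$.

### 4.4. Other exponents

For $0<\alpha<1$, let $\nu$ be the natural probability on a symmetric self-similar Cantor set of dimension $\alpha$ in $[1/4,3/4]$. An interval of radius $h\le1$ has measure at most $Ch^\alpha$, and at least $ch^\alpha$ if its center is in the set. Take $d\mu_1=2y\,d\nu$, $d\mu_2=2(1-y)\,d\nu$ and the zero-one loss.

The left side of (1) at $p$ is at most $2h\,\nu\{|y-p_2|<h\}$. For $z=(-1,1)$, the second difference in (20) equals $2\int(h-|y-p_2|)_+d\nu$. So (1) holds on $P$, and (20) holds when $p_2$ is in the Cantor set. The optimal order is $b_n$. Together with Subsection 4.2, this shows that every exponent in $[1/3,1/2)$ occurs.
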